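# Exact Growth Conditions for Stability of the Inverse Unscented Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender can use the inverse unscented Kalman filter (IUKF) to estimate what an adversary's unscented Kalman filter (UKF) has inferred about it. The existing stability theorem requires bounded model functions, together with bounds on unknown matrices along the filter's random run. We replace these hypotheses by one inequality between the growth exponents of the model. For dynamics, sensor and action maps with exponents $\alpha,\beta,\gamma$, it reads $\alpha(1+\beta)(1+\gamma)<1$. A more general form admits a contractive part in the dynamics. Under this condition, every moment of the error is exponentially bounded. The condition is exact: whenever it fails, the IUKF diverges on some smooth model, and for $\gamma>0$ it does so while the forward UKF is stable. For smooth detectable models at noise level $\delta$, we further prove that the IUKF's mean-squared error is within $O(\delta^4)$ of the Bayes optimum for an exponentially long time.

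## I. Introduction

An adversary that tracks a target chooses its actions according to its current estimate. The target, or *defender*, knows its own state and observes those actions in noise, so it may try to recover the estimate behind them. Krishnamurthy and Rangaswamy [2] derived the optimal Bayesian filter for this problem and its Kalman form for linear models. For non-linear models, Singh, Mishra and Chattopadhyay [1] introduced the IUKF.

The main guarantee in [1], its Theorem 2, asserts exponential mean-squared boundedness under seven conditions, C1–C7, and one further inequality. Condition C6 requires the state-transition and measurement functions to be bounded. The others constrain covariances, Jacobians and unknown instrumental matrices along the run of the filters, following [5]. The analysis also neglects the error in the defender's copy of the adversary's covariance. The extended version [3] and the recent thesis [4] retain the unknown-matrix approach.

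More is known about forward filters. Karvonen et al. [6] give guarantees that can be checked in advance, for linear measurements and contractive error dynamics. Tong, Majda and Kelly [7] use Lyapunov functions to bound ensemble filters, and in [8] they construct a stable signal on which such a filter diverges. Picard [9] proves small-noise efficiency of the continuous-time extended Kalman filter. Del Moral and Gerber [10] compare a linearized filter with the optimal one for nearly affine dynamics and full-rank linear observations. None of these results covers the IUKF, whose transition map is itself a UKF step.

In this paper, we determine exactly which polynomial growth rates guarantee stability of the UKF and of the IUKF. The non-linearities may be arbitrarily large and need not be continuous. The bounded models of [1] are the case where the dynamics and sensor exponents are zero, and there the remaining conditions of [1] turn out to be unnecessary. The two filters have different thresholds, so forward stability does not imply inverse stability. We then use the global bounds to show that the IUKF is asymptotically Bayes optimal in small noise. Near-optimal performance was observed numerically in [1].

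Throughout, $|\cdot|$ is the Euclidean or spectral norm, $\langle x\rangle=1+|x|$, and $\|\cdot\|_p=(\mathbb E|\cdot|^p)^{1/p}$. The Jacobian of $f$ is $\partial f$, and $f^j$ is its $j$-th iterate. For a matrix sequence, $M_{k:j}=M_{k-1}\cdots M_j$ and $M_{j:j}=I$. Square roots are Cholesky factors, taken diagonal for diagonal matrices. The letters $c$ and $q$ denote positive constants that are independent of time and may change between occurrences.

## II. System Model

The defender's state, the adversary's measurement and the defender's observation are

$$x_{k+1}=f(x_k)+w_k,\qquad y_k=h(x_k)+v_k,\qquad a_k=g(\hat x_k)+\epsilon_k, \tag{1}$$

where $\hat x_k$ is the adversary's estimate of $x_k$. The functions are Borel measurable. The noises are centered Gaussian, mutually independent and independent of the initial values. Their covariances are $Q\succeq0$, $R\succ0$ and $\Sigma_\epsilon\succ0$. The initial filter covariances are deterministic and positive semidefinite.

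In dimension $n$, the sigma set $\mathcal S_\kappa(m,P)$ consists of $m$, with weight $\kappa/(n+\kappa)$, and the $2n$ points obtained by adding to $m$ the columns of $\pm\sqrt{(n+\kappa)P}$, each with weight $1/(2(n+\kappa))$. Write $\mathsf m[\cdot]$ and $\mathsf C[\cdot]$ for weighted means and covariances. The sigma set has mean $m$ and covariance $P$.

**Forward UKF:** Given $(m,P)$, put

$$\begin{aligned}
&X=\mathcal S_\kappa(m,P),\qquad m^-=\mathsf m[f(X)],\qquad P^-=\mathsf C[f(X)]+Q,\\
&X^-=\mathcal S_\kappa(m^-,P^-),\qquad \hat y=\mathsf m[h(X^-)],\\
&\Sigma^y=\mathsf C[h(X^-)]+R,\qquad K=\mathsf C[X^-,h(X^-)](\Sigma^y)^{-1},\\
&\Phi(m,P,y)=m^-+K(y-\hat y),\qquad \Gamma(m,P)=P^--K\Sigma^yK^T.
\end{aligned}\tag{2}$$

The adversary computes $\hat x_{k+1}=\Phi(\hat x_k,\Sigma_k,y_{k+1})$ and $\Sigma_{k+1}=\Gamma(\hat x_k,\Sigma_k)$.

**Inverse UKF:** The defender stores an estimate $\hat{\hat x}_k$ of $\hat x_k$, its covariance $\overline\Sigma_k$, and a surrogate $\Sigma_k^*$ for $\Sigma_k$. The recursion of [1] is

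$$\begin{aligned}
&(X,V)=\mathcal S_{\bar\kappa}\big((\hat{\hat x}_k,0),\operatorname{diag}(\overline\Sigma_k,R)\big),\\
&X^*=\Phi(X,\Sigma_k^*,h(x_{k+1})+V),\qquad \hat a=\mathsf m[g(X^*)],\\
&\Sigma^a=\mathsf C[g(X^*)]+\Sigma_\epsilon,\qquad \overline K=\mathsf C[X^*,g(X^*)](\Sigma^a)^{-1},\\
&\hat{\hat x}_{k+1}=\mathsf m[X^*]+\overline K(a_{k+1}-\hat a),\\
&\overline\Sigma_{k+1}=\mathsf C[X^*]-\overline K\Sigma^a\overline K^T,\qquad \Sigma^*_{k+1}=\Gamma(\hat{\hat x}_k,\Sigma_k^*),
\end{aligned}\tag{3}$$

where $\Phi$ is applied to each sigma point. We take $\kappa,\bar\kappa\ge0$, so that all covariances stay positive semidefinite (Lemma 1 in Appendix I). Remark 2 addresses negative weights.

*Remark 1.* In [3], $\Sigma^*_{k+1}$ is instead an average of $\Gamma(X,\Sigma_k^*)$ over the sigma points. Our results hold for any such convex combination. The choice $\kappa=\bar\kappa=0$ gives the inverse cubature filter of [11].

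## III. Stability Guarantees

We use the following notion, whose case $p=2$ is the exponential mean-squared boundedness of [1], [12].

**Definition 1.** A process $\zeta_k$ is *exponentially bounded in $L^p$ at rate $\lambda\in(0,1)$* if there are finite $c,\nu$ such that $\|\zeta_k\|_p\le c\lambda^k\|\zeta_0\|_p+\nu$ for all $k\ge0$.

Fix exponents $0\le\alpha\le\mu\le1$ and $\beta,\gamma\ge0$. The conditions involve only the model, and the constants $c$ in them are arbitrary.

**A1.** $f=f_0+f_1$, with $|f_0(x)|\le c\langle x\rangle^\mu$ and $|f_1(x)|\le c\langle x\rangle^\alpha$. The part $f_0$ has Lipschitz constant $\rho<1$ in some norm $|x|_W=(x^TWx)^{1/2}$, $W\succ0$.

**A2.** $|h(x)|\le c\langle x\rangle^\beta$.

**A3.** $|g(x)|\le c\langle x\rangle^\gamma$.

Define the forward and inverse indices

$$\theta=\alpha+\mu\beta,\qquad \bar\theta=\theta+\gamma\max(\mu,\theta). \tag{4}$$

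If $f_0=0$, we may take $\mu=\alpha$, and then $\theta=\alpha(1+\beta)$ and $\bar\theta=\alpha(1+\beta)(1+\gamma)$. If $\mu=1$, as for a stable linear part, then $\bar\theta<1$ means $\alpha+\beta+\gamma<1$.

**Forward UKF:** We begin with the adversary's filter, since it generates the defender's observations.

**Theorem 1** (Stability of the forward UKF). *Assume A1, A2 and $\theta<1$, and let $x_0$ have finite moments of all orders. Then $x_k-\hat x_k$ is exponentially bounded in $L^p$ at rate $\lambda$, for every $p\ge1$ and $\lambda\in(\rho,1)$. The constants do not depend on $\hat x_0$.*

*Proof.* See Appendix I. ∎

**Inverse UKF:** The main result concerns recursion (3) exactly as written. In particular, $\Sigma_k^*$ need not be close to $\Sigma_k$.

**Theorem 2** (Stability of the IUKF). *Assume A1–A3 and $\bar\theta<1$, and let $x_0,\hat x_0$ have finite moments of all orders. Then $\hat x_k-\hat{\hat x}_k$ is exponentially bounded in $L^p$ at rate $\lambda$, for every $p\ge1$ and $\lambda\in(\rho,1)$. The constants do not depend on $\hat{\hat x}_0$. If $\hat{\hat x}_0$ also has all moments, then $\sup_k\|\overline\Sigma_k\|_p<\infty$.*

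*Proof.* See Appendix I. ∎

*Remark 2.* Condition C6 of [1] is the case $f_0=0$, $\alpha=\mu=\beta=0$. It gives $\bar\theta=0$ for every polynomially bounded $g$. Hence C1–C5, C7 and the final inequality of [1, Theorem 2] can all be deleted.

Under C6, negative weights are also admissible, provided that the recursions are defined and $(\Sigma^y)^{-1},(\Sigma^a)^{-1}$ stay bounded, as the hypotheses of [1] require. Indeed, all propagated points are then bounded, and so are the predictions and gains. This gives $|\hat x_k|\le c\langle y_k\rangle$ and $|\hat{\hat x}_k|\le c\langle a_k\rangle$ for $k\ge1$.

*Remark 3.* The proof of Theorem 2 uses nothing about the adversary except that all moments of $\hat x_k$ are bounded in time. The adversary may therefore use a different $\kappa$, or a different filter with this property. The proof also permits non-Gaussian noises with all moments, and bounded time-varying noise covariances with $R_k^{-1}$ and $\Sigma_{\epsilon,k}^{-1}$ bounded.

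When all initial moments are finite, the Borel–Cantelli lemma shows that both errors are almost surely $o(k^s)$ for every $s>0$. We do not assert boundedness of whole sample paths, which Gaussian noise generally precludes.

Neither threshold can be relaxed.

**Theorem 3** (Exactness). *Fix the four exponents and $\kappa,\bar\kappa\ge0$.*

*(a) If $\theta\ge1$, there is a model satisfying A1 and A2 for which $\mathbb E|x_k-\hat x_k|^2$ grows at least geometrically.*

*(b) If $\bar\theta\ge1$, there is a model satisfying A1–A3 for which $\mathbb E|\hat x_k-\hat{\hat x}_k|^2$ grows at least geometrically. If $\gamma>0$, its forward UKF satisfies the conclusion of Theorem 1. If $\beta,\gamma>0$, then $|\hat x_k-\hat{\hat x}_k|\to\infty$ with positive probability.*

*These models are $C^\infty$, with three states, scalar observations and identity noise covariances. The initial errors are centered Gaussian with exactly the covariances that the filters assume. The Jacobian of $f$ is bounded, as are those of $h$ if $\beta\le1$ and of $g$ if $\gamma\le1$.*

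*Proof.* See Appendix II. ∎

The gap between the thresholds arises because a large gain can multiply a large innovation in (3). Innovation clipping, a classical device in robust filtering [13], closes this gap. Define the *clipped IUKF* by replacing $a_{k+1}-\hat a$ with $(a_{k+1}-\hat a)/\max(1,|a_{k+1}-\hat a|)$.

**Corollary 1.** *For the clipped IUKF, Theorem 2 holds with $\theta<1$ in place of $\bar\theta<1$, and without A3.*

*Proof.* See Appendix I. ∎

**Small-noise optimality:** Definition 1 says nothing about the size of the error floor $\nu$. To compare the error with the best possible one, multiply the three noise covariances by $\delta^2$, in both the model and the filters. Fix $x_0$ and $P_0,\overline P_0\succeq0$, and initialize with

$$\hat{\hat x}_0=x_0,\quad \hat x_0\sim\mathcal N(x_0,\delta^2\overline P_0),\quad \overline\Sigma_0=\delta^2\overline P_0,\quad \Sigma_0=\Sigma_0^*=\delta^2P_0.$$

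The defender's information is $\mathcal A_k=\sigma(x_0,\dots,x_k,a_1,\dots,a_k)$. The least error attainable by any inverse filter is

$$\mathrm{mmse}_k=\mathbb E\big|\hat x_k-\mathbb E[\hat x_k\mid\mathcal A_k]\big|^2.$$

**A4.** $Q\succ0$. There is a compact set $\mathcal D\ni x_0$ with $f(\mathcal D)\subset\operatorname{int}\mathcal D$, and $f,h,g$ are $C^2$ on a neighborhood of $\mathcal D$.

**A5.** There is $N\ge1$ such that, for $x\in\mathcal D$ and $\xi\ne0$,

$$\partial(h\circ f^j)(x)\,\xi=0\ \ (1\le j\le N)\quad\Longrightarrow\quad|\partial f^N(x)\,\xi|<|\xi|.$$

Under A1 with $\alpha<1$, every sufficiently large $W$-ball is mapped into its interior. Condition A5 is a differential form of detectability. It holds, for example, under the observability rank condition. No observability is required of $g$.

**Theorem 4** (Asymptotic Bayes optimality). *Assume A1–A5 and $\bar\theta<1$. There are $\delta_0,c_0,c>0$ such that, for $0<\delta\le\delta_0$ and $0\le k\le\exp(c_0/\delta^2)$, the error $\zeta_k=\hat x_k-\hat{\hat x}_k$ satisfies*

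$$\mathbb E|\zeta_k|^2\le c\delta^2,\qquad \big|\mathbb E[\zeta_k\zeta_k^T]-\mathbb E\overline\Sigma_k\big|\le c\delta^3, \tag{5}$$

$$\mathbb E|\zeta_k|^2\le\mathrm{mmse}_k+c\delta^4. \tag{6}$$

*If $\partial h$ vanishes nowhere on $\mathcal D$, then also $\mathbb E|\zeta_k|^2\le(1+c\delta^2)\,\mathrm{mmse}_k$ for $k\ge1$ in this range. The same statements hold for the clipped IUKF with $\theta<1$ in place of $\bar\theta<1$.*

*Proof.* See Appendix III. ∎

## IV. Examples

**Phase measurements:** Combine the sensor and the quadratic action map of the demodulation experiment in [1] with strongly non-linear scalar dynamics:

$$f(x)=A\sin x+(1+x^2)^{1/8},\qquad h(x)=\sqrt2(\sin x,\cos x)^T,\qquad g(x)=x^2.$$

Since $f$ is unbounded, C6 fails. With $f_0=0$, $\alpha=\mu=1/4$, $\beta=0$ and $\gamma=2$, we have $\bar\theta=3/4$. Condition A5 holds with $N=1$, because $\partial h$ is injective. For $Q>0$, the IUKF is therefore stable and asymptotically optimal for every amplitude $A$.

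**Stable dynamics with a bounded sensor:** Let $f(x)=Ax+f_1(x)$, where $A$ has spectral radius below one, and let $f_1$ and $h$ be bounded. This includes bearing and finite-level quantized measurements. Here $\theta=0$ and $\bar\theta=\gamma$. The UKF is always stable, the IUKF is stable for $\gamma<1$, and the clipped IUKF is stable for every $g$.

**Lipschitz sensors:** Take $\mu=\alpha$ and $\beta=\gamma=1$. Stability of the UKF is guaranteed exactly for $\alpha<1/2$, and stability of the IUKF exactly for $\alpha<1/4$. By Theorem 3, assuming smoothness and bounded Jacobians improves neither number.

## V. Summary

The IUKF is stable on every model of a growth class if and only if $\bar\theta<1$. The corresponding condition for the UKF is $\theta<1$, which also suffices for the clipped IUKF. For smooth detectable models below the threshold, the IUKF approaches the optimal inverse filter as the noise decreases.

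The thresholds are worst-case statements, so particular models beyond them may still be stable. Condition A1 with $\alpha<1$ excludes marginally stable and unstable linear dynamics, as C6 does. Optimality is proved over an exponentially long horizon, whereas stability holds for all time.

## Appendix I: Proofs of Theorems 1 and 2 and Corollary 1

As in [7], we look for a Lyapunov function of the filter's state. Ours raises the covariances to different powers. Put $\operatorname{sd}(P)=\operatorname{Tr}(WP)^{1/2}$. Then $\operatorname{sd}(\mathsf C[X])$ is the least root-mean-square $W$-distance from the weighted set $X$ to a point. It is subadditive in $X$, and

$$\operatorname{sd}(\mathsf C[f_0(X)])\le\rho\operatorname{sd}(\mathsf C[X]).$$

**Lemma 1.** *For non-negative weights and $R\succ0$, let $S=\mathsf C[Y]+R$ and $K=\mathsf C[X,Y]S^{-1}$. Then*

$$KRK^T\preceq\mathsf C[X]-KSK^T\preceq\mathsf C[X].$$

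*In particular, $|K|^2\le|R^{-1}|\,|\mathsf C[X]|$.*

*Proof.* The middle matrix equals $\mathsf C[X-KY]+KRK^T$, which is the usual Joseph form. ∎

**Lemma 2.** *If $0\le s<t\le1$, $\rho<\lambda<1$ and $r,\xi>0$, then*

$$(\rho r^t+\xi r^s)^{1/t}\le\lambda\max(r,r_*),\qquad r_*=\big(\xi/(\lambda-\rho)\big)^{1/(t-s)}.$$

*Proof.* For $r\ge r_*$, the left side is at most $\lambda^{1/t}r\le\lambda r$. It is non-decreasing in $r$, which settles the case $r<r_*$. ∎

**The signal.** Since $\alpha\le\theta<1$, put $r_k=\max(1,|x_k|_W)$ and apply Lemma 2 to

$$|x_{k+1}|_W\le\rho r_k+c\langle w_k\rangle r_k^\alpha.$$

This gives $r_{k+1}\le\lambda r_k+c\langle w_k\rangle^q$. By Minkowski's inequality, all moments of $x_k$, $h(x_k)$ and $y_k$ are bounded in time.

**One UKF step.** Choose $\alpha'>\alpha$ with $\alpha'+\mu\beta<1$. Suppose that $r\ge1$, $|m|\le cr$ and $\operatorname{sd}(P)\le r^{\alpha'}$. The points $X$ in (2) are within $cr^{\alpha'}$ of $m$. By A1,

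$$f(X)=f_0(m)+O(r^{\alpha'}),\qquad |f(X)|\le cr^\mu,\qquad \operatorname{sd}(P^-)\le\rho r^{\alpha'}+cr^\alpha.$$

The second bound gives $|X^-|\le cr^\mu$, and so $|\hat y|\le cr^{\mu\beta}$. The third bound and Lemma 1 give $|K|\le cr^{\alpha'}$. Consequently,

$$|\Phi(m,P,y)-f_0(m)|\le c\langle y\rangle r^{\alpha'+\mu\beta},\qquad \operatorname{sd}(\Gamma(m,P))\le\rho r^{\alpha'}+cr^\alpha. \tag{7}$$

**Theorem 1.** Now let $r_k=\max\{1,|\hat x_k|_W,\operatorname{sd}(\Sigma_k)^{1/\alpha'}\}$. Use $|f_0(m)|_W\le\rho|m|_W+c$ in (7), and apply Lemma 2 with $t=1$ and with $t=\alpha'$. We obtain

$$r_{k+1}\le\lambda r_k+c\langle y_{k+1}\rangle^q.$$

Thus $\|r_k\|_p\le\lambda^k\|r_0\|_p+c$. The theorem follows from $r_0\le c(\langle x_0\rangle+|x_0-\hat x_0|)$ and the bound on the signal. ∎

**Theorem 2.** Since $\bar\theta<1$, we can choose $\alpha'>\alpha$ and $\theta'>\alpha'+\mu\beta$ such that

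$$\theta''=\theta'+\gamma\max(\mu,\theta')<1.$$

Define

$$r_k=\max\{1,\ |\hat{\hat x}_k|_W,\ \operatorname{sd}(\Sigma_k^*)^{1/\alpha'},\ \operatorname{sd}(\overline\Sigma_k)^{1/\theta'}\},$$

and write $r=r_k$, $\xi=\langle h(x_{k+1})\rangle$. In (3), the points $X$ are within $cr^{\theta'}$ of $\hat{\hat x}_k$, and $|V|\le c$. Hence (7) applies at each of them and gives

$$X^*=f_0(X)+O(\xi r^{\alpha'+\mu\beta}),\qquad \operatorname{sd}(\Sigma^*_{k+1})\le\rho r^{\alpha'}+cr^\alpha. \tag{8}$$

By Lemma 1 and subadditivity,

$$\operatorname{sd}(\overline\Sigma_{k+1})\le\operatorname{sd}(\mathsf C[X^*])\le\rho r^{\theta'}+c\xi r^{\alpha'+\mu\beta}. \tag{9}$$

It follows that

$$|\overline K|\le c\xi r^{\theta'},\qquad |\mathsf m[X^*]|_W\le\rho r+c\xi r^{\theta'},\qquad |X^*|\le c\xi r^{\max(\mu,\theta')}.$$

Bounding $\hat a$ by A3, we get

$$|\hat{\hat x}_{k+1}|_W\le\rho r+c\,\xi^{1+\gamma}\langle a_{k+1}\rangle\,r^{\theta''}. \tag{10}$$

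Apply Lemma 2 to (8), (9) and (10), with $t=\alpha'$, $\theta'$ and $1$, respectively. On every sample path,

$$r_{k+1}\le\lambda r_k+c\big(\langle h(x_{k+1})\rangle\langle a_{k+1}\rangle\big)^q. \tag{11}$$

By Theorem 1, A3 and Hölder's inequality, all moments of the last term are bounded in time. Hence $\|r_k\|_p\le\lambda^k\|r_0\|_p+c$. Since $r_0\le c(\langle\hat x_0\rangle+|\hat x_0-\hat{\hat x}_0|)$, both assertions follow. ∎

**Corollary 1.** With clipping, (10) becomes $|\hat{\hat x}_{k+1}|_W\le\rho r+c\xi r^{\theta'}$. Only $\theta'<1$ is then needed, and (11) holds without the factor $\langle a_{k+1}\rangle$. ∎

**Dependence on the noise level.** In the setting of Theorem 4 with $\delta\le1$, the only change above is a factor $1/\delta$ in each of the two gain bounds. Lemma 2 turns these factors into fixed powers of $1/\delta$. Thus, for every $p$ and for either version of the IUKF,

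$$\sup_k\big(\|x_k\|_p+\|\hat x_k\|_p+\|\hat{\hat x}_k\|_p+\|\overline\Sigma_k\|_p\big)\le c\delta^{-q}. \tag{12}$$

## Appendix II: Proof of Theorem 3

We let the measurement update repeatedly push the estimate outward. This general strategy appears for ensemble filters in [8]. The construction below is arranged to attain the exponents in Appendix I.

Multiplying $(\alpha,\mu)$ by a factor in $(0,1]$ shrinks the model class and multiplies $\theta,\bar\theta$ by that factor. We may therefore assume $\theta=1$ in (a) and $\bar\theta=1$ in (b). In both cases $\mu>0$. If $\gamma>0$ in (b), then $\theta<1$, so Theorem 1 applies.

**Scales.** Write $x=(u,s,z)$, $\ell=\sqrt{3+\kappa}$ and $\bar\ell=\sqrt{4+\bar\kappa}$. Fix a smooth function $b:\mathbb R\to[0,1]$ that equals one on $[1/2,2]$ and is supported in $[1/4,4]$. Choose

$$B\ge8(\ell+\bar\ell)+2\sup|b'|,\qquad \Lambda=B^{3/\mu}.$$

Put $S_0=1$ and, for $n\ge1$,

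$$T_n=\Lambda^n,\quad S_n=BT_n^\alpha,\quad V_n=T_n^\mu/B,\quad U_n=\begin{cases}T_{n+1}&\text{in (a)},\\ B^2T_n^\theta&\text{in (b)}.\end{cases}$$

Then $S_n,V_n\ge B$ and $S_n\le U_n/B$. In (b), also $U_n\le T_{n+1}/B$.

If a scalar $z$ of variance $p$ is observed through $z/S$ with unit noise, its Kalman gain is

$$\mathsf k(p,S)=Sp/(p+S^2)\le S.$$

The updated variance is $S\,\mathsf k(p,S)\le S^2$. Define

$$p_n=1+S_n^2/(16\ell^2),\qquad k_n=\mathsf k(p_n,S_n),\qquad h_n=(U_n-S_n)/k_n.$$

Since $k_n\ge S_n/c$, we have $0\le h_n\le cT_n^{\mu\beta}$.

**The functions $f$ and $h$.** Choose $\phi_0,\phi_1$ so that the two-point distribution with respective weights $1-\ell^{-2}$ and $\ell^{-2}$ has mean $1$ and variance $1/(16\ell^2)$. For $t\in\{0,\pm4\ell\}$, set $\varsigma_0=1$ and $\varsigma_{\pm4\ell}=-1$. The nine points $t+t'$ with $t'\in\{0,\pm\ell\}$ are distinct. Hence there are smooth, compactly supported functions satisfying

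$$\chi_1(t+t')=t,\quad \chi_2(t+t')=t',\quad \phi(t)=\varsigma_t\phi_0,\quad \phi(t\pm\ell)=\varsigma_t\phi_1.$$

With $u_n=u/S_{n-1}$, define

$$f(x)=\sum_{n\ge1}b(z/T_n)\Big(S_n\chi_1(u_n)+\sqrt{S_n^2-1}\,\chi_2(u_n),\ \ V_n,\ \ S_n\phi(u_n)\Big),$$

$$h(x)=\sum_{n\ge1}b(s/V_n)\Big(\frac{|z|}{S_n}\,b(|z|/S_n)-1-h_n\Big).$$

Each sum is locally finite, and its terms have disjoint supports. Let $f_0$ retain only the second component of $f$. Its Lipschitz constant is at most $\sup|b'|/B\le1/2$.

On the support of the $n$-th term we have $|x|\ge T_n/4$ for $f$, and $|x|\ge V_n/4$ for $h$. This proves A1 and A2. The derivatives of those terms are $O(S_n/S_{n-1}+(S_n+V_n)/T_n)$ and $O(1/S_n+(1+h_n)/V_n)$, respectively. This proves the Jacobian claims for $f$ and $h$.

**An exact UKF step.** Suppose that $t\in\{0,\pm4\ell\}$ and

$$m=(tS_{n-1},*,z),\quad P=\operatorname{diag}(S_{n-1}^2,*,\sigma^2),\quad |z-T_n|+\ell\sigma\le T_n/2, \tag{13}$$

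where the starred entries are arbitrary. The two sigma points in the $u$-direction are mapped by $f$ to

$$\big(tS_n\pm\ell\sqrt{S_n^2-1},\ V_n,\ \varsigma_tS_n\phi_1\big).$$

All the others are mapped to $(tS_n,V_n,\varsigma_tS_n\phi_0)$. Therefore

$$m^-=(tS_n,V_n,\varsigma_tS_n),\qquad P^-=\operatorname{diag}(S_n^2,1,p_n).$$

We have $\ell\le V_n/2$ and $\ell\sqrt{p_n}\le\ell+S_n/4\le S_n/2$. On the second sigma set, $h$ therefore equals the affine function $\varsigma_tz/S_n-1-h_n$. Thus $\hat y=-h_n$ and $K=(0,0,\varsigma_tk_n)^T$, which gives

$$\Phi(m,P,y)=\big(tS_n,V_n,\varsigma_t(U_n+k_ny)\big),\qquad \Gamma(m,P)=\operatorname{diag}(S_n^2,1,k_nS_n). \tag{14}$$

**Part (a).** Take $\hat x_0=(0,0,T_1)$, $\Sigma_0=I$ and $x_0\sim\mathcal N(\hat x_0,I)$. Let $E_k$ be the event that the following all lie in $[-1,1]$: the third coordinate of $x_0$, the last two coordinates of $w_0,\dots,w_{k-1}$, and $v_1,\dots,v_k$. Since $0.68^3>1/4$, we have $\mathbb P(E_k)\ge4^{-k}/c$.

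On $E_k$, for $1\le n\le k$, we have $x_n=w_{n-1}$, $h(x_n)=0$ and $|y_n|\le1$. Since $(1+\ell)S_n\le T_{n+1}/2$, formula (14) carries (13), with $t=0$, from $n$ to $n+1$. Hence

$$\mathbb E|x_k-\hat x_k|^2\ge4^{-k}(T_{k+1}/2-1)^2/c,$$

which grows geometrically.

**Part (b).** Put

$$\omega=\bar\ell^{-2},\qquad \bar p_n=4\omega(1-\omega)U_n^2+k_n^2,\qquad \bar k_n=\mathsf k(\bar p_n,U_n)\ge U_n/c.$$

Let $b_n(x)=b(s/V_n)$ if $\mu\ge\theta$, and $b_n(x)=b(|z|/U_n)$ otherwise. Define

$$g(x)=\sum_{n\ge1}b_n(x)\Big(\frac z{U_n}\,b(|z|/U_n)-\frac{T_{n+1}}{\bar k_n}\Big).$$

The supports are again disjoint. On the $n$-th support, $|x|\ge T_n^{\max(\mu,\theta)}/c$, while

$$T_{n+1}/\bar k_n\le cT_n^{1-\theta}=cT_n^{\gamma\max(\mu,\theta)}.$$

This proves A3. Since $|\partial b_n|\le cT_n^{-\max(\mu,\theta)}$, it also bounds $\partial g$ when $\gamma\le1$.

Initialize with

$$\hat{\hat x}_0=(0,0,T_1),\quad \overline\Sigma_0=\operatorname{diag}((4\ell/\bar\ell)^2,1,1),\quad \Sigma_0=\Sigma_0^*=I.$$

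Let $\hat x_0\sim\mathcal N(\hat{\hat x}_0,\overline\Sigma_0)$ and $x_0\mid\hat x_0\sim\mathcal N(\hat x_0,I)$. With positive probability, the third coordinates of $x_0$ and $\hat x_0$ both lie in $[-1,1]$. We work on this event. The functions $f$ and $h$ then vanish at every point where the adversary evaluates them. Thus $\hat x_n=0$, $\Sigma_n=I$ and $a_n=\epsilon_n$ for all $n\ge1$.

Consider the following property at time $n-1$, which holds for $n=1$:

$$\begin{gathered}
\hat{\hat x}_{n-1}=(0,*,z),\qquad \overline\Sigma_{n-1}=\operatorname{diag}((4\ell S_{n-1}/\bar\ell)^2,*,\bar\sigma^2),\\
\Sigma^*_{n-1}=\operatorname{diag}(S_{n-1}^2,1,\sigma^2),\qquad |z-T_n|+\bar\ell\bar\sigma+\ell\sigma\le T_n/2.
\end{gathered}\tag{15}$$

We show that it passes from $n$ to $n+1$ whenever

$$|h(x_n)|\le T_n^{\mu\beta},\qquad |\epsilon_n|\le T_n^{1-\theta}. \tag{16}$$

Every IUKF sigma point satisfies (13), so $\Sigma_n^*$ is given by (14). Put $U'=U_n+k_nh(x_n)$, and note that $|U'/U_n-1|\le1/B$. The points $X^*$ are:

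- $(\pm4\ell S_n,V_n,-U')$ for the two points in the $u$-direction;
- $(0,V_n,U'\pm\bar\ell k_n)$ for the two points in the noise direction;
- $(0,V_n,U')$ for all the others.

Their mean is $(0,V_n,\bar z)$, where $\bar z=(1-2\omega)U'$. Their covariance is

$$\operatorname{diag}((4\ell S_n/\bar\ell)^2,0,\bar p),\qquad \bar p=4\omega(1-\omega)U'^2+k_n^2.$$

All these points have $|z|/U_n\in[1/2,2]$, so $g$ equals $z/U_n-T_{n+1}/\bar k_n$ on them. The gain is therefore $(0,0,\bar k)^T$ with $\bar k=\mathsf k(\bar p,U_n)$. The new third coordinate is

$$z'=(1-\bar k/U_n)\bar z+\bar k\epsilon_n+(\bar k/\bar k_n)T_{n+1}.$$

The ratio $\bar k/\bar k_n$ lies between $1$ and $\bar p/\bar p_n$, so it is within $3/B$ of one. Also $|\bar z|\le2T_{n+1}/B$ and $\bar k|\epsilon_n|\le B^2T_n\le T_{n+1}/B$. Hence $|z'-T_{n+1}|\le6T_{n+1}/B$. The new values of $\sigma$ and $\bar\sigma$ are at most $U_n\le T_{n+1}/B$. Since $B\ge2(6+\ell+\bar\ell)$, property (15) is preserved.

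Define $E_k$ as in part (a), with $\epsilon_n$ in place of $v_n$, and intersect it with the initial event above. It has probability at least $4^{-k}/c$ and implies (16) for $n\le k$. On it, $|\hat x_k-\hat{\hat x}_k|\ge T_{k+1}/2$ for $k\ge1$. This proves geometric mean-squared divergence.

Finally, let $\beta,\gamma>0$, so that $\theta<1$. Given $E_k$, the signal restarts from $x_{k+1}=w_k$. By Appendix I, $\sup_{n>k}\mathbb E[|h(x_n)|\mid E_k]\le c$, uniformly in $k$. Markov's inequality bounds the conditional probability that (16) fails for some $n>k$ by

$$c\sum_{n>k}\big(T_n^{-\mu\beta}+T_n^{\theta-1}\big).$$

This is less than one for large $k$. Thus (15) holds forever with positive probability. ∎

## Appendix III: Proof of Theorem 4

Write the noises as $\delta w_k,\delta v_k,\delta\epsilon_k$, so that $w_k,v_k,\epsilon_k$ have covariances $Q,R,\Sigma_\epsilon$. Set

$$e_k=\frac{\hat x_k-x_k}\delta,\qquad d_k=\frac{\hat x_k-\hat{\hat x}_k}\delta,\qquad (P_k,P_k^*,\overline P_k)=\delta^{-2}(\Sigma_k,\Sigma_k^*,\overline\Sigma_k).$$

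Let $\delta\le\eta$, where $\eta>0$ is small and will be fixed in Step 3. The constants in Steps 1–3 are independent of both $\delta$ and $\eta$.

**Step 1: Linear reference filters.** Define $x_0^\circ=x_0$ and

$$x^\circ_{k+1}=f(x_k^\circ)+\delta w_k\mathbf 1\{\delta|w_k|\le\eta\}.$$

By A4, this sequence stays in $\mathcal D$ for small $\eta$. Let $F_k,H_k,G_k$ be the Jacobians of $f,h,g$ at $x_k^\circ$. Let $\Pi_k,L_k$ be the updated covariance and gain of the Kalman filter for $(F_k,H_k,Q,R)$, with $\Pi_0=P_0$. Put $M_k=(I-L_{k+1}H_{k+1})F_k$ and $e_0^\circ=e_0$, and define

$$e^\circ_{k+1}=M_ke_k^\circ-(I-L_{k+1}H_{k+1})w_k+L_{k+1}v_{k+1},\qquad o_k^\circ=G_ke_k^\circ+\epsilon_k. \tag{17}$$

Given $\mathcal W=\sigma(w_0,w_1,\dots)$, this is a linear Gaussian model. Its Kalman filter has covariance $\overline\Pi_k$, with $\overline\Pi_0=\overline P_0$, and gain $\overline L_k$. With $\overline M_k=(I-\overline L_{k+1}G_{k+1})M_k$, its error satisfies $d_0^\circ=d_0$ and

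$$d^\circ_{k+1}=\overline M_kd_k^\circ+(I-\overline L_{k+1}G_{k+1})L_{k+1}v_{k+1}-\overline L_{k+1}\epsilon_{k+1}. \tag{18}$$

We claim that there are deterministic $c$ and $\varrho\in(0,1)$ with

$$|\Pi_k|+|\overline\Pi_k|+|L_k|+|\overline L_k|\le c,\qquad |M_{k:j}|+|\overline M_{k:j}|\le c\varrho^{k-j}. \tag{19}$$

The argument follows classical linear theory [14], and we include it to verify uniformity. Let $O_j$ stack the matrices $H_{j+i}F_{j+i:j}$ for $1\le i\le N$. First consider exact orbits of $f$ starting from $x\in\mathcal D$. By A5, the increasing open sets

$$\{(x,\xi):|F_{j+N:j}\xi|^2<1-1/n+n|O_j\xi|^2\},\qquad n\ge1,$$

cover the compact set $\mathcal D\times\{|\xi|=1\}$. So one of them covers it. By uniform continuity, for small $\eta$ there is $\vartheta<1$ such that, along $x^\circ$,

$$F_{j+N:j}^TF_{j+N:j}\preceq\vartheta I+cO_j^TO_j.$$

This inequality implies a factorization $F_{j+N:j}=J_1+J_2O_j$ with $|J_1|^2\le\vartheta$ and $|J_2|^2\le c$. Consider the estimator that applies $J_1$ to the estimate at time $j$ and $J_2$ to the next $N$ measurements. Kalman optimality gives $\Pi_{j+N}\preceq J_1\Pi_jJ_1^T+cI$. Hence $\Pi_k,L_k,M_k$ are bounded.

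The Joseph form gives

$$\Pi_{k+1}-M_k\Pi_kM_k^T\succeq(Q^{-1}+H_{k+1}^TR^{-1}H_{k+1})^{-1}\succeq I/c.$$

Iterating and taking traces yields $\sum_{j\le k}|M_{k:j}|^2\le c$. Therefore

$$(k-i+1)|M_{k:i}|^2\le\sum_{j=i}^k|M_{k:j}|^2|M_{j:i}|^2\le c. \tag{20}$$

All products of some fixed length thus have norm at most $1/2$, which proves exponential decay.

Next, $\overline\Pi_{k+1}\preceq M_k\overline\Pi_kM_k^T+L_{k+1}RL_{k+1}^T$ bounds $\overline\Pi_k$, and hence $\overline L_k$. Iterating

$$\overline\Pi_{k+1}\succeq\overline M_k\overline\Pi_k\overline M_k^T+\overline L_{k+1}\Sigma_\epsilon\overline L_{k+1}^T$$

gives $\sum_{j=1}^k|\overline M_{k:j}\overline L_j|^2\le c$. Apply Young's convolution inequality to the identity

$$\overline M_{k:i}=M_{k:i}-\sum_{j=i+1}^k\overline M_{k:j}\overline L_jG_jM_{j:i}.$$

It gives $\sum_{i\le k}|\overline M_{k:i}|^2\le c$, and the argument in (20) completes the proof of (19).

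The same bounds hold for the Kalman filter of (17) restarted at time $j$ with zero covariance. Mark its matrices by $(j)$. Using its gains in the original filter is suboptimal, so

$$0\preceq\overline\Pi_k-\overline\Pi_k^{(j)}\preceq\overline M^{(j)}_{k:j}\,\overline\Pi_j\,\big(\overline M^{(j)}_{k:j}\big)^T\preceq c\varrho^{2(k-j)}I. \tag{21}$$

**Step 2: One-step expansions.** Fix a horizon $k_*$. Let $E$ be the event that $\delta|e_0|$ and all of $\delta|w_j|,\delta|v_{j+1}|,\delta|\epsilon_{j+1}|$, $j\le k_*$, are at most $\eta$. We work on $E$, where $x_j^\circ=x_j$ for $j\le k_*+1$.

Apply (2) at $(m,\delta^2P)$, where $m=x_k+\delta e$ and $|P-\Pi_k|\le1$. Let $\tau\ge1+|e|+|w_k|+|v|$, with $\delta\tau$ below a fixed small constant. Taylor's formula gives

$$m^-=f(m)+O(\delta^2),\qquad \hat y=h(f(m))+O(\delta^2).$$

It also shows that $K$ and $\delta^{-2}\Gamma$ are within $O(\delta)$ of the Kalman gain and covariance computed from $P$, $\partial f(m)$ and $\partial h(f(m))$. These Jacobians equal $F_k+O(\delta\tau)$ and $H_{k+1}+O(\delta\tau)$. Since $R\succ0$, the Kalman formulas have bounded first and second derivatives on bounded sets with $P\succeq0$. The derivative of the Riccati map at $\Pi_k$ is $D\mapsto M_kDM_k^T$. Thus

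$$\delta^{-2}\Gamma-\Pi_{k+1}=M_k(P-\Pi_k)M_k^T+O(\delta\tau+|P-\Pi_k|^2). \tag{22}$$

Put $\chi=\delta\tau+|P-\Pi_k|$, so that $K=L_{k+1}+O(\chi)$. Define

$$\Psi(e,v)=\delta^{-1}\big[\Phi(x_k+\delta e,\delta^2P,h(x_{k+1})+\delta v)-x_{k+1}\big].$$

The preceding expansions give

$$\Psi(e,v)=M_ke-(I-L_{k+1}H_{k+1})w_k+L_{k+1}v+O(\chi\tau). \tag{23}$$

For bounded $e',v'$, the increments satisfy the sharper estimate

$$\Psi(e+e',v')-\Psi(e,0)=M_ke'+L_{k+1}v'+O(\chi). \tag{24}$$

To see this, note that the shift changes $m^-/\delta$ by $F_ke'+O(\delta\tau)$. It changes the scaled innovation by $v'-H_{k+1}F_ke'+O(\delta\tau)$. It changes $K$ by only $O(\delta)$, and this last change multiplies a scaled innovation of size $O(\tau)$.

Now define

$$\begin{aligned}
\tau_k&=1+|e_k|+|d_k|+|w_k|+|v_{k+1}|+|\epsilon_{k+1}|,\\
Z_k&=|P_k-\Pi_k|+|P_k^*-\Pi_k|+|\overline P_k-\overline\Pi_k|,\\
Y_k&=|e_k-e_k^\circ|+|d_k-d_k^\circ|.
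\end{aligned}$$

Suppose that $Z_k\le1$ and $\delta\tau_k$ is small. Apply (24) with $P=P_k^*$ and $e=e_k-d_k$. The points $(X^*-x_{k+1})/\delta$ lie within $O(1)$ of their mean, which is $\Psi(e_k-d_k,0)+O(\chi)$. Their covariance is

$$M_k\overline P_kM_k^T+L_{k+1}RL_{k+1}^T+O(\chi).$$

Expand $g$ at $\mathsf m[X^*]$, where its Jacobian is $G_{k+1}+O(\delta\tau_k)$. This gives $\overline K=\overline L_{k+1}+O(\delta\tau_k+Z_k)$ and

$$\overline P_{k+1}-\overline\Pi_{k+1}=\overline M_k(\overline P_k-\overline\Pi_k)\overline M_k^T+O(\delta\tau_k+|P_k^*-\Pi_k|+Z_k^2). \tag{25}$$

By (23), applied to both agents, the IUKF's scaled prediction error is $M_kd_k+L_{k+1}v_{k+1}$ up to $O((\delta\tau_k+Z_k)\tau_k)$. Its scaled innovation is $G_{k+1}$ times that error, plus $\epsilon_{k+1}+O(\delta\tau_k^2)$. Hence $e_k,d_k$ satisfy (17), (18) with remainders $O((\delta\tau_k+Z_k)\tau_k)$. The unscaled innovation is $O(\delta\tau_k)$, so clipping is inactive.

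**Step 3: Accumulation of the errors.** We have $Z_0=Y_0=0$. Sum the recursions using (19), and substitute the bound for $P_j^*-\Pi_j$ obtained from (22) into (25). After increasing $\varrho<1$, we get

$$Z_k\le c\sum_{j<k}\varrho^{k-j}(\delta\tau_j+Z_j^2),\qquad Y_k\le c\sum_{j<k}\varrho^{k-j}(\delta\tau_j+Z_j)\tau_j, \tag{26}$$

provided that the hypotheses of Step 2 hold for all $j<k$.

Define $\tau_j^\circ$ like $\tau_j$, but using $e_j^\circ,d_j^\circ$, and put

$$\Xi_k=\max_{j\le k}\varrho^{(k-j)/3}\tau_j^\circ.$$

Then $\sum_{j<k}\varrho^{k-j}\Xi_j^i\le c\Xi_k^i$ for $i=1,2$. By (17)–(19), all moments of $\Xi_k$ are uniformly bounded, and $\delta\Xi_k\le c\eta$ on $E$ for $k\le k_*$. We claim that, on $E$ and for $k\le k_*$,

$$Z_k\le c_1\delta\Xi_k,\qquad Y_k\le c_2\delta\Xi_k^2. \tag{27}$$

Suppose that this holds before time $k$. If $\eta$ is small in terms of $c_1,c_2$, then for $j<k$ we have $\tau_j\le\Xi_j+Y_j\le2\Xi_j$ and $Z_j^2\le\delta\Xi_j$, and Step 2 applies. By (26),

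$$Z_k\le c_3\delta\Xi_k,\qquad Y_k\le c_3(1+c_1)\delta\Xi_k^2,$$

where $c_3$ does not depend on $c_1,c_2$. Choose $c_1=c_3$, then $c_2=c_3(1+c_1)$, and then $\eta$. This closes the induction.

**Step 4: The exceptional event.** With $\eta$ fixed, Gaussian tail bounds give $\mathbb P(E^c)\le c(k_*+1)e^{-2c_0/\delta^2}$ for some $c_0>0$. Take $k_*=\lfloor e^{c_0/\delta^2}\rfloor$, and set

$$\Delta_k=\delta^{-1}\big(g(\hat x_k)-g(x_k)\big)-G_ke_k^\circ.$$

On $E$, Taylor's formula and (27) give $|\Delta_k|\le c\delta\Xi_k^2$. On $E^c$, use the global bound (12), A3 and the Cauchy–Schwarz inequality. The contribution of $E^c$ to each norm below is at most $c\delta^{-q}\mathbb P(E^c)^{1/4}=O(\delta)$. Therefore, for $k\le k_*$,

$$\|d_k-d_k^\circ\|_2+\|\overline P_k-\overline\Pi_k\|_2+\|\Delta_k\|_2\le c\delta. \tag{28}$$

Since $\mathbb E[d_k^\circ d_k^{\circ T}]=\mathbb E\overline\Pi_k$, this proves (5).

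**Step 5: Comparison with the Bayes estimate.** Put $o_j=(a_j-g(x_j))/\delta=o_j^\circ+\Delta_j$. Then $\mathcal A_k\subset\mathcal W\vee\sigma(o_1,\dots,o_k)$. Fix $k\le k_*$. Up to and including (29), all laws and expectations are conditional on $\mathcal W$.

Let $\mathcal G_{-1}$ be trivial, and let $\mathcal G_j=\sigma(e_0,v_i,\epsilon_i:1\le i\le j)$ for $j\ge0$. Define

$$\mathcal H_j^\circ=\mathcal G_j\vee\sigma(o_1^\circ,\dots,o_k^\circ),\qquad \mathcal H_j=\mathcal G_j\vee\sigma(o_1,\dots,o_k).$$

The Kalman error decomposes as

$$d_k^\circ=\sum_{j=0}^k\xi_j,\qquad \xi_j=\mathbb E[d_k^\circ\mid\mathcal H_j^\circ]-\mathbb E[d_k^\circ\mid\mathcal H_{j-1}^\circ].$$

Each $\xi_j$ is a linear function of the centered Gaussian vector $(e_0,v_{1},\dots,v_k,\epsilon_1,\dots,\epsilon_k)$ and is independent of $\mathcal H_{j-1}^\circ$. By (21),

$$s_j^2:=\mathbb E|\xi_j|^2\le\mathbb E\big|\mathbb E[d_k^\circ\mid\mathcal H_j^\circ]\big|^2=\operatorname{Tr}\big(\overline\Pi_k-\overline\Pi_k^{(j)}\big)\le c\varrho^{2(k-j)}.$$

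Fix $j$ with $s_j>0$, and replace $\epsilon_i$ by $\epsilon_i+\Delta_i$ for $\max(j,1)\le i\le k$. The shifts do not depend on the variables $\epsilon$. Hence the shifted law has relative entropy $D_j^2/2$ with respect to the original law, where

$$D_j^2=\sum_{i=\max(j,1)}^k\mathbb E[\Delta_i^T\Sigma_\epsilon^{-1}\Delta_i].$$

The shift turns the generators of $\mathcal H_{j-1}^\circ$ into generators of $\mathcal H_{j-1}$. It turns $\xi_j$ into a variable $\tilde\xi_j$. Since $\xi_j$ is linear, and its part involving the shifted noises has covariance at most $s_j^2I$, we have $\|\tilde\xi_j-\xi_j\|_2\le s_jD_j$.

For every $\mathcal H_{j-1}^\circ$-measurable vector $u$, independence and Gaussianity give

$$\mathbb E\exp\big(u^T\xi_j-s_j^2|u|^2/2\big)\le1.$$

We use the Donsker–Varadhan inequality $\mathbb E_{\mathbb Q}\varphi\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^\varphi$, in the manner of [15, Ch. 4]. For square-integrable, $\mathcal H_{j-1}$-measurable $u$, it yields

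$$\mathbb E\big[u^T\tilde\xi_j-s_j^2|u|^2/2\big]\le D_j^2/2.$$

Taking $u=s_j^{-2}\mathbb E[\tilde\xi_j\mid\mathcal H_{j-1}]$ shows that $\|\mathbb E[\tilde\xi_j\mid\mathcal H_{j-1}]\|_2\le s_jD_j$. Since $\mathcal H_{-1}\subset\mathcal H_{j-1}$, summing over $j$ gives

$$\big\|\mathbb E[d_k^\circ\mid\mathcal H_{-1}]\big\|_2\le2\sum_{j=0}^ks_jD_j\le c\sum_{j=0}^k\varrho^{k-j}D_j. \tag{29}$$

Now take the $L^2$ norm over $\mathcal W$. By (28), $\|D_j\|_2\le c\delta\sqrt{k-j+1}$, so the sum is $O(\delta)$. Using (28) again, we get $\|\mathbb E[d_k\mid\mathcal A_k]\|_2\le c\delta$. Because $\hat{\hat x}_k$ is $\mathcal A_k$-measurable,

$$\mathbb E|\zeta_k|^2-\mathrm{mmse}_k=\delta^2\,\big\|\mathbb E[d_k\mid\mathcal A_k]\big\|_2^2\le c\delta^4.$$

This proves (6).

Finally, suppose that $\partial h$ vanishes nowhere on $\mathcal D$, and let $k\ge1$. Since $\Pi_k\succeq I/c$ and $L_k=\Pi_kH_k^TR^{-1}$, we have $|L_k|\ge1/c$. The predicted covariance $S$ of the filter for (17) is bounded and satisfies $S\succeq L_kRL_k^T$. With the symmetric square root,

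$$\overline\Pi_k=S^{1/2}\big(I+S^{1/2}G_k^T\Sigma_\epsilon^{-1}G_kS^{1/2}\big)^{-1}S^{1/2}\succeq S/c.$$

Thus $\operatorname{Tr}\overline\Pi_k\ge1/c$. By (28) and (6), $\mathrm{mmse}_k\ge\delta^2/c$ for small $\delta$, and the multiplicative bound follows. ∎
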